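\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\sm}{\setminus}
\newcommand{\F}{\mathbb F_4}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\ent}{\mathsf S}
\DeclareMathOperator{\tr}{tr}

\title{\sc Ideal pure quantum secret sharing\\ on binary matroids and on qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Mat\'u\v s, the entropies of an ideal quantum secret sharing scheme with a pure state are governed by a selfdual matroid. Here the schemes themselves, with more than one share, are classified up to local unitaries in two cases. In the first, the matroid is binary and the dimension is arbitrary. In the second, the shares are qubits and the matroid is arbitrary. In both cases the dimension is a power of two, and the state is glued along a tree from tensor powers of stabilizer states of Hermitian selfdual quaternary codes. The matroid and the dimension then determine the state if the matroid is 3-connected, and admit a continuum of inequivalent states otherwise.
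\end{abstract}

\section{Introduction}

A unit vector $\psi$ in a finite-dimensional space $\bigotimes_{i\in N}H_i$ defines the polyquantoid $(N,e)$, where $e(I)$ is the von Neumann entropy of the reduction to $H_I=\bigotimes_{i\in I}H_i$. Let $0\in N$ have $e(0)>0$. This element is \emph{perfect} if $e(0\cup I)-e(I)=\pm e(0)$ for all $I\subseteq N\sm0$, and the sets with the negative sign are \emph{authorized}. It is \emph{ideal} if, in addition, every other element $i$ has $e(i)=e(0)$ and turns some unauthorized set into an authorized one. In this work, an \emph{ideal scheme} is a vector $\psi$ with such an element and with $|N|\geq3$. Each $H_i$ is taken to be the support of the corresponding reduction. Two vectors are \emph{equivalent} if a tensor product of unitaries maps one to the other.

Mat\'u\v s \cite[Theorem 3]{Mat} proved that an ideal scheme has
\[
   e(I)=e(0)\,\big(2r(I)-|I|\big)\,,\qquad I\subseteq N\,,
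\]
for a matroid $M=(N,r)$. This matroid is connected and \emph{selfdual}, $M^*=M$. The theorem says nothing about the possible values of $e(0)$ or about the state. Song and Cao \cite{SC} recently treated two matroids on eight elements. For the binary one, which belongs to Steane's code, they showed that the dimension is a power of two and that $\psi$ is equivalent to a stabilizer state. They left open whether the state is unique in higher dimensions, and which other matroids force stabilizer states.

The conclusion of Mat\'u\v s' theorem is strengthened here to a full description of $\psi$, provided that $M$ is binary or the spaces $H_i$ are qubits. No stabilizer structure is assumed.

Section~\ref{S:real} introduces realizations of matroids and shows that all spaces of an ideal scheme have a common dimension $q$, with $e(0)=\log q$. Section~\ref{S:bin} treats 3-connected binary matroids in every dimension, see Theorem~\ref{T:bin}. Section~\ref{S:qubit} treats 3-connected nonbinary matroids for $q=2$, see Theorem~\ref{T:qubit}. In both cases the scheme is unique up to equivalence.

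Section~\ref{S:glue} removes the connectivity assumption and contains the main result, Theorem~\ref{T:main}. Earlier work and the limits of the classification are discussed in Section~\ref{S:disc}. Matroid terminology follows~\cite{Ox}.

\section{Realizations}\label{S:real}

Let $M=(N,r)$ be a matroid, $\nu(I)=|I|-r(I)$, and let all $H_i$ have dimension $q\geq2$. To allow for minors, two more finite-dimensional spaces $X$ and $Y$ are added. A unit vector $\psi\in X\otimes H_N\otimes Y$ is a \emph{realization} of $M$ if its reductions to $X$ and to $Y$ are maximally mixed and its entropies satisfy
\[
   \ent(XI)-\ent(X)=\big(2r(I)-|I|\big)\log q\,,\qquad I\subseteq N\,.
\]
It is \emph{pure} if $\dim X=\dim Y=1$.

Let $\A_I$ be the algebra of operators on $X\otimes H_I$, extended to the other factors by the identity. The normalized trace $\tau$ defines the inner product of operators, and $\E_I\colon\A_N\to\A_I$ is the normalized partial trace. Let $\Pi_I\in\A_I$ project onto the support of the reduction of $\psi$ to $X\otimes H_I$.

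\begin{lemma}\label{L:basic}
Let $\psi$ realize $M$.
\begin{enumerate}
\item[(i)] The reduction to $X\otimes H_I$ is proportional to $\Pi_I$, and $\tau(\Pi_I)=q^{-2\nu(I)}$.
\item[(ii)] With $X$ and $Y$ exchanged, $\psi$ realizes $M^*$. If $I$ is independent and disjoint from a coindependent set $J$, then $\psi$ realizes $M/I\sm J$ with $X\otimes H_I$ and $Y\otimes H_J$ in place of $X$ and $Y$.
\item[(iii)] If $\nu(I)+\nu(J)=\nu(I\cup J)+\nu(I\cap J)$ then $\Pi_I\Pi_J=\Pi_{I\cup J}$.
\item[(iv)] If $i$ belongs to a circuit $C$ and $A$ acts on $H_i$, then $L(A)=q^2\E_{C\sm i}(\Pi_CA)$ satisfies $L(A)\psi=A\psi$. The range of $L$ is a unital $*$-algebra.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be partitioned into $I$, $\{i\}$ and $J$. If $I$ does not span $i$ then $\ent(XIi)=\ent(XI)+\log q$, so $H_i$ is maximally mixed and in a product state with $X\otimes H_I$. If $I$ spans $i$, the same holds for $Y\otimes H_J$, by complementarity. Complementary reductions have the same nonzero spectra. Hence adding $i$ keeps the nonzero spectrum uniform and multiplies or divides its size by $q$. This gives (i). The entropy formulas in (ii) follow from the rank functions of duals and minors, and the new side spaces are maximally mixed by~(i).

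By (i), for $I\subseteq J$ and $A\in\A_J$,
\begin{equation}\label{E:trace}
  \langle\psi,A\psi\rangle=q^{2\nu(J)}\tau(\Pi_JA)\,,\qquad
  \E_I\Pi_J=q^{2\nu(I)-2\nu(J)}\,\Pi_I\,.
\end{equation}
Under the assumption of (iii),
\[
  \tau(\Pi_I\Pi_J)=\tau(\E_{I\cap J}\Pi_I\cdot\E_{I\cap J}\Pi_J)=\tau(\Pi_{I\cup J})\,.
\]
Thus the projectors $\Pi_I-\Pi_{I\cup J}$ and $\Pi_J-\Pi_{I\cup J}$ are orthogonal, which proves~(iii).

If $I$ is independent then $A\mapsto A\psi$ is an isometry on $\A_I$, by \eqref{E:trace}. Moreover, for $J\supseteq I$ and $A$ acting on $H_{J\sm I}$,
\begin{equation}\label{E:proj}
  q^{2\nu(J)}\,\E_I(\Pi_JA)\,\psi\ \text{ is the orthogonal projection of $A\psi$ to $\A_I\psi$.}
\end{equation}
When $A$ runs through an orthonormal basis of the operators on $H_i$, the $q^2$ numbers $\|L(A)\|^2\leq1$ sum to $q^4\tau(\Pi_C)=q^2$. So the projection preserves the norms, and $L(A)\psi=A\psi$. It follows that $L$ reverses products. It preserves adjoints and the identity by its definition.
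\end{proof}

Given a base $B$, let $C_f$ be the fundamental circuit of $f\notin B$. Then $\Pi_{B\cup f}=\Pi_{C_f}$ by (i), and (iii) gives the factorization into commuting projectors
\begin{equation}\label{E:fund}
   \Pi_N=\prod\nolimits_{f\notin B}\Pi_{C_f}\,.
\end{equation}

\begin{theorem}\label{T:scale}
The ideal schemes are exactly the pure realizations of connected matroids with at least three elements. In particular, $e(0)=\log q$ for an integer $q\geq2$.
\end{theorem}

\begin{proof}
In an ideal scheme, the reductions to independent sets of $M$ are products of the reductions $\rho_i$ to singletons. Let $K_i=-\log\rho_i$. The complement of a base $B$ is a base, so the Schmidt decomposition gives $\sum_{i\in B}K_i\psi=\sum_{i\notin B}K_i\psi$. By connectivity, any two elements $i,j$ form the symmetric difference of two bases. Subtracting the two equations gives $K_i\psi=K_j\psi$.

Since $2r(N)=|N|\geq3$, some pair is independent. Its two observables are both stochastically independent and equal, thus constant. Therefore all $K_i$ equal one constant, all $\rho_i$ are maximally mixed in one dimension $q$, and $\psi$ is a pure realization. The converse follows from the definitions, since every element shares a circuit with $0$.
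\end{proof}

Let the Pauli matrices $\sigma_a$ be labeled by $a\in\F$, with $\sigma_0=1$. A linear code $\C\subseteq\F^N$ \emph{represents} $M$ if it has $4^{\nu(I)}$ words supported in $I$, for every $I$. If $\C$ is Hermitian selfdual, then the operators $\bigotimes_i\sigma_{w_i}$, $w\in\C$, commute. Their joint eigenspaces are one-dimensional and are permuted transitively by Pauli operators \cite{CRSS}. A unit joint eigenvector is called a \emph{code state} of $\C$. Its $d$-th tensor power is a pure realization, with $q=2^d$, of the matroid represented by~$\C$.

The cycles of a binary selfdual matroid form a selfdual binary code. The $\F$-span of this code is Hermitian selfdual and represents the matroid.

\section{Binary matroids}\label{S:bin}

In this section, $M$ is binary and 3-connected, $|N|\geq4$, and $\psi$ is a pure realization in any dimension $q$. By Lemma~\ref{L:basic}(ii), $M$ is selfdual. Hence any two cycles meet in an even number of elements, and circuits have at least four elements. The symmetric difference of sets is written as a sum.

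Let $C$ be a circuit. Two subsets of $C$ \emph{cross} if they divide $C$ into four nonempty parts. A nonempty proper subset of $C$ is an \emph{arc} if it equals $C\cap D$ for a cycle $D$ with $\nu(C\cup D)=2$. In this case, $C$, $D$ and $C+D$ are the only nonempty cycles in $C\cup D$, and all three are circuits.

Fix $\ell\in C$ and a base $B\supseteq C\sm\ell$, so that $C=C_\ell$. A \emph{chain} is a sequence $f_0,\dots,f_m$, $m\geq0$, of distinct elements outside $B\cup\ell$ such that $C_{f_s}\sm C$ meets $C_{f_t}\sm C$ if and only if $|s-t|\leq1$. For a chain, let $D=\sum_tC_{f_t}$. A cycle inside $C\cup D$ is a sum of some of $C,C_{f_0},\dots,C_{f_m}$. It avoids each set $(C_{f_t}\cap C_{f_{t+1}})\sm C$, so it uses all or none of the $C_{f_t}$. Thus $\nu(C\cup D)=2$, and $C\cap D$ is an arc unless it equals $\emptyset$ or $C$.

\begin{lemma}\label{L:arcs}
(i) Every $K\subseteq C$ with $2\leq|K|\leq|C|-2$ is crossed by an arc.

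(ii) There are distinct $f,f'\notin B\cup\ell$ with $|C\cap C_f\cap C_{f'}|$ odd. The sets $S=C\cap C_f$ and $T=C\cap C_{f'}$ cross, and $S$, $T$ and $S+T$ are arcs.
\end{lemma}

\begin{proof}
(i) Let $K'=C\sm K$. Say that $f\notin B\cup\ell$ \emph{cuts} $K$ if $C_f\cap K$ differs from $\emptyset$ and $K$, and similarly for $K'$. Join $f$ to $f'$ when $C_f\sm C$ meets $C_{f'}\sm C$. If some path leads from an element cutting $K$ to one cutting $K'$, take a shortest one. It is a chain in which only the first element cuts $K$ and only the last one cuts $K'$. Its arc crosses $K$.

Suppose there is no such path. Let $I$ be the union of $K$ and of the sets $C_f\sm C$, over all $f$ reachable from the elements that cut $K$. For these $f$, the set $C_f\cap I$ equals $C_f$ or $C_f+C+K$. For the other fundamental circuits it equals $\emptyset$ or $K$. So the trace on $I$ of any cycle is a cycle or the sum of a cycle and $K$. The traces form a space of dimension $\nu(N)-\nu(N\sm I)$, which is therefore at most $\nu(I)+1$. This makes $(I,N\sm I)$ a 2-separation, a contradiction.

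(ii) By selfduality, the traces of cycles on $C$ form the orthogonal complement of $\{\emptyset,C\}$. Thus all even subsets of $C$ are traces, and some two meet oddly. By bilinearity, so do the traces of two fundamental circuits $C_f$ and $C_{f'}$. Since cycles meet evenly, $f$, $f'$ and $\ell$ are distinct. For the same reason, the four parts of $C$ and the set $(C_f\cap C_{f'})\sm C$ have odd sizes. Hence $f,f'$ is a chain, and the claims follow.
\end{proof}

For $\emptyset\neq S\subsetneq C$, consider the map
\[
  \Theta\colon\A_{C\sm S}\to\A_S\,,\qquad\Theta(A)=q^2\,\E_S(\Pi_CA)\,.
\]
Its range is the \emph{coefficient space} of $\Pi_C$ on $S$. By \eqref{E:proj}, its singular values are at most one, and their squares sum to $q^2$.

View $q\Pi_C$ as a unit vector of the Hilbert space $\bigotimes_{i\in C}\A_i$, and let $(C,\eta)$ be the polyquantoid of this vector. The Schmidt coefficients at $S$ are the singular values of $\Theta$ divided by $q$. Hence $\eta(S)\geq2\log q$, with equality if and only if $\Theta$ is a partial isometry. In case of equality, $S$ is called a \emph{split}. Singletons and complements of splits are splits. By submodularity of $\eta$,
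\begin{equation}\label{E:uncross}
 \text{if $S,T$ are splits, $S\cap T\neq\emptyset$ and $S\cup T\neq C$, then $S\cap T$ and $S\cup T$ are splits.}
\end{equation}

\begin{lemma}\label{L:theta}
Every arc $S=C\cap D$ is a split. The coefficient spaces of $\Pi_C$ and $\Pi_D$ on $S$ coincide and consist of commuting operators.
\end{lemma}

\begin{proof}
Let $S_1=S$, $S_2=C\sm D$ and $S_3=D\sm C$. The union of any two is a circuit, which gives maps $\Theta_{ab}\colon\A_{S_b}\to\A_{S_a}$ with $\Theta_{ba}=\Theta_{ab}^*$. By Lemma~\ref{L:basic}(iii), the product of any two of the three circuit projectors is $\Pi_{C\cup D}$. Taking partial traces gives $\Theta_{ab}\Theta_{bc}=\Theta_{ac}$ for distinct $a,b,c$. So $\Theta_{12}$ and $\Theta_{13}$ have the same range, and
\[
 \Theta_{12}\Theta_{21}\Theta_{12}=\Theta_{12}\Theta_{21}\Theta_{13}\Theta_{32}
 =\Theta_{12}\Theta_{23}\Theta_{32}=\Theta_{13}\Theta_{32}=\Theta_{12}\,.
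\]
Thus $\Theta_{12}$ is a partial isometry. The projectors $\Pi_C$ and $\Pi_D$ commute and overlap only on $S$, so their coefficient spaces on $S$ commute.
\end{proof}

\begin{lemma}\label{L:all}
Every nonempty proper subset of $C$ is a split.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph on $C$ whose edges are the two-element splits. By \eqref{E:uncross}, a nonempty proper subset that is connected in $\Gamma$ is a split.

Conversely, suppose $U$ is a minimal disconnected split. Partition it into nonempty sets $K$ and $K'$ with no edge between them. Then $|U|\geq3$, and one may assume $|K|\geq2$. By Lemmas~\ref{L:arcs}(i) and~\ref{L:theta}, a split $S$ crosses $K$. It separates some element of $K'$ from some element of $C\sm U$. After complementing $S$ if necessary, $S$ meets $K'$ and $S\cup U\neq C$. Then $S\cap U$ is a smaller disconnected split, a contradiction.

Thus the complement of every connected nonempty proper subset is connected. Suppose that $i$ and $j$ are not adjacent. Then $C\sm\{i,j\}$ is disconnected, and each of its components is adjacent to both $i$ and $j$. Take a shortest path from $i$ to $j$ through any one component. Its complement is connected, so the path exhausts this component and only one other component exists. Hence $\Gamma$ is a polygon. In a polygon, the sum of two crossing intervals is disconnected, which contradicts Lemma~\ref{L:arcs}(ii). So $\Gamma$ is complete.
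\end{proof}

\begin{lemma}\label{L:group}
There is an abelian group $\Lambda$ of order $q^2$ such that
\[
   \Pi_C=q^{-2}\sum\nolimits_{x\in\Lambda}\ \bigotimes\nolimits_{i\in C}U_{i,x}\,,
\]
where each $x\mapsto U_{i,x}$ is a projective unitary representation whose values form an orthonormal basis of $\A_i$. Every summand fixes $\psi$.
\end{lemma}

\begin{proof}
For distinct $i,j,k\in C$, let $P_{ij}$ and $P_{ijk}$ project onto the supports of the reductions of the vector $q\Pi_C$. By Lemma~\ref{L:all} and $|C|\geq4$, the reductions are $q^{-2}P_{ij}$ and $q^{-2}P_{ijk}$. Hence $\tr_iP_{ij}=1$, $\tr_iP_{ijk}=P_{jk}$ and $\tr(P_{ij}P_{jk})=q^2=\tr P_{ijk}$. As in Lemma~\ref{L:basic}(iii), $P_{ij}P_{jk}=P_{ijk}$.

As in Lemma~\ref{L:theta}, the coefficient space of $P_{ij}$ at $j$ does not depend on $i$ and is commutative. It is closed under adjoints, so an orthonormal basis of $\A_j$ diagonalizes it. In these bases $P_{ij}$ is diagonal, and both its partial traces are identities. So it matches the two bases bijectively. This gives the displayed expansion with orthonormal bases $U_{i,x}$, indexed by a set $\Lambda$.

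By Lemma~\ref{L:basic}(iv), the operators $\bigotimes_{j\in C\sm i}U_{j,x}$ span a unital $*$-algebra. The only product operators in this span are multiples of the spanning ones. Therefore, up to scalars, each basis contains the identity and is closed under adjoints and products, by rules that do not depend on $j$. The operator $U_{j,x}^*U_{j,x}$ has normalized trace one, so it is the identity. Thus $\Lambda$ is a group with projective unitary representations $U_j$. It is abelian by Lemma~\ref{L:theta}, applied to any arc. By \eqref{E:trace}, each summand has expectation one in $\psi$.
\end{proof}

\begin{theorem}\label{T:bin}
If $\psi$ is a pure realization of a 3-connected binary matroid with at least four elements, then $q=2^d$, and $\psi$ is equivalent to the $d$-th tensor power of a code state of the $\F$-span of the cycle space.
\end{theorem}

\begin{proof}
Keep $B$, $\ell$, $f$ and $f'$ from Lemma~\ref{L:arcs}, and apply Lemma~\ref{L:group} to all fundamental circuits. If two of them meet, their intersection is an arc with at least two elements. By Lemma~\ref{L:theta}, their product operators on this arc agree up to scalars.

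So each $H_i$ carries one abelian group $\Lambda_i$ of $q^2$ unitaries modulo scalars, written additively. Each $g\notin B$ gives a subgroup $\Sigma_g$ of $\bigoplus_i\Lambda_i$. It is supported in $C_g$ and projects isomorphically to $\Lambda_i$ for $i\in C_g$. Two such subgroups have the same projection to the intersection of their circuits. By \eqref{E:fund}, $\Pi_N$ is the average of representatives of $\Sigma=\bigoplus_g\Sigma_g$ that fix $\psi$. Comparing norms in \eqref{E:trace} shows that exactly $q^{2\nu(I)}$ elements of $\Sigma$ are supported in $I$.

Identify $\Sigma_\ell$, $\Sigma_f$ and $\Sigma_{f'}$ with $\Lambda_i$, for an element $i$ common to their circuits. For each pair of these circuits, parity provides an element lying in the pair and not in the third circuit. The cycle $C_\ell+C_f+C_{f'}$ avoids these three elements. Counting the elements of $\Sigma$ supported in this cycle shows that
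\[
   x+y=x+z=y+z=0
\]
has at least $q^2$ solutions in $\Lambda_i$. A solution is determined by $x$, and $2x=0$. Hence $\Lambda_i$ has exponent two and $q=2^d$.

Consider the connected bipartite graph that joins each $g\notin B$ to the elements $j\in C_g\cap B$. Its edges carry the isomorphisms $\Sigma_g\to\Lambda_j$, so all the groups have exponent two. For a chordless polygon $g_1,j_1,\dots,g_m,j_m$, the cycle $\sum_tC_{g_t}$ avoids all $j_t$. So at least $q^2$ elements of $\bigoplus_t\Sigma_{g_t}$ vanish at all $j_t$. They correspond to the fixed points of the isomorphisms composed around the polygon. This composition is therefore the identity. Cutting along chords extends this to every polygon. Thus all groups can be identified with one group $\Lambda\cong\mathbb F_2^{2d}$, so that $\Sigma$ is generated by the words that are constant on a cycle and zero elsewhere.

Representatives of $x,y\in\Lambda$ on $H_i$ commute up to a sign $(-1)^{\omega_i(x,y)}$. The alternating form $\omega_i$ is nondegenerate because the representatives span $\A_i$. Representatives of $\Sigma$ have a common eigenvector, so they commute. Hence $I=\{i\colon\omega_i(x,y)=1\}$ meets $D\cap D'$ evenly, for all cycles $D,D'$. By selfduality, $I\cap D$ is a cycle for every cycle $D$. By connectivity, $I$ is empty or equals $N$.

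So all $\omega_i$ coincide. Choose a symplectic basis of $\Lambda$. A unitary on each $H_i$ turns its representatives, up to scalars, into the Pauli generators of $d$ qubits. Then $\psi$ becomes a tensor product of $d$ code states, which Pauli operators make equal.
\end{proof}

\section{Qubits}\label{S:qubit}

In this section $q=2$, and realizations need not be pure. For a circuit $C$, write $\Pi_C=\frac14(1+g_C)$. By \eqref{E:trace}, the partial trace of $g_C$ over any element of $C$ vanishes.

A \emph{frame} $\theta$ assigns to each element $i$ three anticommuting Hermitian unitaries $\theta_i(a)$ on $H_i$, $a\in\F\sm0$, and $\theta_i(0)=1$. Up to signs and unitary conjugation, these are the Pauli matrices. For a word $w$, let
\[
  \theta(w)=\bigotimes\nolimits_i\theta_i(w_i)\,,\qquad
  \D_\theta(w)=\operatorname{span}\{\theta(\lambda w)\colon\lambda\in\F\sm0\}\,.
\]
If $w$ has weight at least two, the product operators in $\D_\theta(w)$ are multiples of the three spanning ones. So this space determines the frame on the support of $w$, up to signs and labels, together with the matching of labels.

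A \emph{block} is a nonzero projector $z$ on $X$ that commutes with $\Pi_N$. Equivalently, $z\psi=z'\psi$ for a projector $z'$ on $Y$, because $\psi$ is maximally entangled between the range of $\Pi_N$ and $Y$. The normalized vector $z\psi$ again realizes $M$, with the ranges of $z$ and $z'$ as side spaces. A realization is \emph{linear} if the identity on $X$ is a sum of blocks $z$, each with a frame $\theta$ and a linear code $\C$ of dimension $\nu(N)$ such that
\[
   z\Pi_N=4^{-\nu(N)}\sum\nolimits_{w\in\C}T_w\otimes\theta(w)\,,\qquad T_w\in\A_\emptyset\,.
\]
By \eqref{E:proj}, $T_w\psi$ is a projection of $\theta(w)z\psi$. Since $\sum_w\|T_w\|^2=|\C|\,\tau(z)$, it follows that
\begin{equation}\label{E:lin}
   T_w\psi=\theta(w)z\psi\,,\qquad T_w^2=z\,,\qquad w\in\C\,.
\end{equation}
Comparing norms in \eqref{E:trace} shows that $\C$ represents $M$.

Linearity passes to the dual realization. Indeed, if $v$ is outside the Hermitian dual of $\C$, then $\theta(v)$ anticommutes with some $T_w\otimes\theta(w)$. The latter fixes $z\psi$ and commutes with all operators on $Y$. So $\theta(v)$ does not occur in the reduction of $z\psi$ to $Y\otimes H_N$.

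The magic basis \cite{HW} identifies two qubits with the complexification of $\mathbb R^4$. The operators $\sigma_a\otimes\sigma_b$, $a,b\neq0$, become real symmetric, and $SU(2)\otimes SU(2)$ becomes $SO(4)$. For a unit vector $u\in\mathbb R^4$, taken up to sign, the projector onto $u$ is
\[
  \Phi_u=\tfrac14\Big(1+\sum\nolimits_{a,b\neq0}O^u_{ab}\,\sigma_a\otimes\sigma_b\Big)
\]
with an orthogonal matrix $O^u$. The vectors $\varphi_u=\frac12O^u\in\mathbb R^9$ satisfy $\langle\varphi_u,\varphi_v\rangle=\langle u,v\rangle^2-\frac14$. If this number is zero, $u$ and $v$ are \emph{unbiased}.

\begin{lemma}\label{L:pair}
Let $\Pi=\frac14(1+\sum_{a,b\neq0}Q_{ab}\otimes\sigma_a\otimes\sigma_b)$ be a projector on $Z\otimes\mathbb C^2\otimes\mathbb C^2$.

(i) There are projectors $E_u$ on $Z$, summing to the identity, such that $\Pi=\sum_uE_u\otimes\Phi_u$. Thus $Q_{ab}=\sum_uO^u_{ab}E_u$.

(ii) Let $Z=Z_0\otimes\mathbb C^2$, and let the normalized partial trace $\E$ to $Z_0$ annihilate all $Q_{ab}$. Then $P_u=4\,\E E_u$ are projectors, $E_u\leq P_u$ and $\sum_uP_u\otimes\Phi_u=1$. The matrix
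\[
   G=\big(\E(Q_{ab}Q_{cd})\big)_{ab,cd}=\sum\nolimits_uP_u\otimes\varphi_u\varphi_u^{\mathsf T}
\]
is a projector.
\end{lemma}

\begin{proof}
(i) The rank of $\Pi$ is $\dim Z$. So its entries in the magic basis are $\Pi_{\alpha\beta}=V_\alpha V_\beta^*$, with operators $V_\alpha$ on $Z$ and $\sum V_\alpha^*V_\alpha=1$. The form of $\Pi$ gives $V_\alpha V_\beta^*=V_\beta V_\alpha^*$ and $\sum V_\alpha V_\alpha^*=1$. Hence
\[
 \sum_{\alpha,\beta}\|V_\alpha^*V_\beta-V_\beta^*V_\alpha\|^2
 =2\sum_{\alpha,\beta}\tau\big(V_\beta^*V_\alpha V_\alpha^*V_\beta-V_\beta^*V_\beta V_\alpha^*V_\alpha\big)=0\,.
\]
Thus $V_\alpha V_\beta^*V_\gamma V_\delta^*$ is symmetric in all indices, and the Hermitian entries of $\Pi$ commute. On each joint eigenspace they form a real projector of trace one.

(ii) The four conjugates of $\Pi$ by the Pauli matrices of the third qubit sum to the identity, so they are mutually orthogonal. The same orthogonality holds for the conjugates of $E_u\otimes\Phi_u$. Their sum $P_u\otimes\Phi_u$ is therefore a projector above $E_u\otimes\Phi_u$, and these sums add up to the identity. In particular, $P_uP_v=0$ unless $u=v$ or $u\perp v$, and $\sum_uP_u\otimes\varphi_u=0$. Therefore
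\[
  G^2=\sum\nolimits_{u,v}\big(\delta_{uv}-\tfrac14\big)P_uP_v\otimes\varphi_u\varphi_v^{\mathsf T}=G\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:complete}
Let $\theta$ be a frame on a base $B$, and let $w^f\in\F^B$, $f\notin B$, be pairwise nonproportional nonzero words. If $g_{C_f}\in\A_f\otimes\D_\theta(w^f)$ for all $f\notin B$, then the realization is linear.
\end{lemma}

\begin{proof}
Write $g_{C_f}=\sum_{\lambda,a\neq0}T^f_{\lambda a}\otimes\theta(\lambda w^f)\otimes\sigma_a$ with $T^f_{\lambda a}\in\A_\emptyset$ Hermitian. Apply Lemma~\ref{L:pair}(i) to $f$ and one element of the support of $w^f$. The operators $R^f_{\lambda ab}=T^f_{\lambda a}T^f_{\lambda b}$ are products of two entries in one row of $Q$. So they commute with each other and with $\Pi_{C_f}$. Their joint eigenvalues have the form $O_{\lambda a}O_{\lambda b}$ with $O$ orthogonal.

For $f'\neq f$, the nine words $\lambda w^f+\mu w^{f'}$ are distinct, and $g_{C_f}$ commutes with $g_{C_{f'}}$. Hence $T^f_{\lambda a}$ and $T^{f'}_{\mu b}$ commute up to a sign that does not depend on $a$ or $b$. So $R^f_{\lambda ab}$ commutes with all $T^{f'}_{\mu c}$. By \eqref{E:fund}, the joint eigenspaces of all the operators $R$ are blocks.

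On such a block, $(\sum_an_aT^f_{\lambda a})^2=0$ for every real vector $n$ orthogonal to row $\lambda$ of $O$. Thus $T^f_{\lambda a}=O_{\lambda a}T^f_\lambda$. Put $\theta_f(\lambda)=\sum_aO_{\lambda a}\sigma_a$ and extend $w^f$ by the entry $1$ at $f$. By \eqref{E:fund}, only the linear span of these extended words occurs in $\Pi_N$.
\end{proof}

\begin{lemma}\label{L:line}
Every realization of $U_{2,4}$ with $q=2$ is linear.
\end{lemma}

\begin{proof}
Let $N=\{1,2,3,4\}$. Write $16\,\Pi_N=1+\sum_Cg_C+g$, where the partial trace of $g$ over any element vanishes. The four projectors $\Pi_C-\Pi_N$ are mutually orthogonal by Lemma~\ref{L:basic}(iii). So
\[
  \Pi''=\tfrac14(1+g)=1-\sum\nolimits_C(\Pi_C-\Pi_N)
\]
is a projector. Apply Lemma~\ref{L:pair}, with the pair $1,2$, to $\Pi_{123}$, $\Pi_{124}$ and $\Pi''$, and mark the results with no, one and two primes. In the last case, element $4$ is the third qubit. Thus $P_u,P'_u\in\A_\emptyset$ and $P''_u\in\A_3$.

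\emph{The three families are unbiased.} The reduction to $Y\otimes H_{12}$ has full rank, so $\A_{34}\psi$ is the whole space. By \eqref{E:proj}, $\hat Q_{ab}=Q_{ab}+Q'_{ab}+Q''_{ab}$ satisfies $\hat Q_{ab}\psi=(\sigma_a\otimes\sigma_b)\psi$. Hence $\tau(A\hat Q_{ab}\hat Q_{cd})=\tau(A)\,\delta_{ac}\delta_{bd}$ for $A\in\A_\emptyset$. The mixed products vanish under $\E_\emptyset$, so
\[
   G+G'+\E_\emptyset G''=1\,.
\]
Thus $G$ and $G'$ are orthogonal, and $\E_\emptyset G''$ is a projector. It has the same trace as $G''$, hence the same norm, so it equals $G''$. Now
\[
  0=\tr GG'=\sum\nolimits_{u,v}\tr(P_uP'_v)\,\langle\varphi_u,\varphi_v\rangle^2\,.
\]
So $P_uP'_v\neq0$ only for unbiased $u,v$. The same holds for any two of the three families.

\emph{The families commute with each other.} Let $P_uP'_v\neq0$. Choose the signs so that $w=-u-v$ is a unit vector. Multiply $\sum_x\langle x,w\rangle^2P''_x=1$ by $P_u$ from the left and by $P'_v$ from the right. A surviving $x$ is unbiased to $u$ and $v$, so $\langle x,w\rangle\in\{0,\pm1\}$. Hence $P_uP'_v=P_uP''_wP'_v$. In the same way, $ab=acb$ for every ordering $a,b,c$ of $P_u,P'_v,P''_w$. Then $ab=abcb$, so $ab(1-c)ba=0$ and $ab=abc=ac$. This identity and its adjoint hold for all orderings, which gives $ab=ac=bc=ba$.

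Since $G+G'+G''=1$, the entries of $G$ and $G'$ commute with all $P_u$ and $P'_v$, and thus with each other. Consider a joint eigenspace of these entries on which $P_u\neq0$. The operator $\sum_v\langle u,v\rangle^4P_v=\varphi_u^{\mathsf T}G\varphi_u+\frac14$ is scalar there, and it equals one on the range of $P_u$. Comparison with $\sum_v\langle u,v\rangle^2P_v=1$ shows that every other $v$ with $P_v\neq0$ on this eigenspace is orthogonal to $u$. So $P_u$ is the identity there for $u$ in an orthonormal basis $\mathcal B$, and zero otherwise. Likewise $P'$ gives a basis $\mathcal B'$, unbiased to $\mathcal B$. Let $z_\beta$ project onto the eigenspace with $\beta=(\mathcal B,\mathcal B')$.

\emph{Each $z_\beta$ is a block.} Repeat the construction for the dual realization, with $3$ and $4$ exchanged, and mark the results with tildes. Then $E_u$ acts on $X\otimes H_3$ and $\tilde E_v$ on $Y\otimes H_4$. The vector $E_u\tilde E_v\psi$ is fixed by both $\Phi_u$ and $\Phi_v$, so it vanishes for $u\neq v$. Therefore
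\[
   P_u\Phi_u\psi=E_u\psi=\tilde E_u\psi=\tilde P_u\Phi_u\psi\,,
\]
and similarly with primes.

Suppose $z_\beta\tilde z_{\tilde\beta}\psi\neq0$. This vector is annihilated by $\Phi_u$ for $u\in\mathcal B\sm\tilde{\mathcal B}$ and for $u\in\mathcal B'\sm\tilde{\mathcal B}'$. So the spans of $\mathcal B\cap\tilde{\mathcal B}$ and $\mathcal B'\cap\tilde{\mathcal B}'$ meet nontrivially. Both sets are then nonempty and one of them, say the first, has two members. Project a vector of the second set to the plane orthogonal to these two. The projection makes the angle $\pi/4$ with the remaining lines of both $\mathcal B$ and $\tilde{\mathcal B}$, whence $\mathcal B=\tilde{\mathcal B}$. Exactly two bases are unbiased to $\mathcal B$, and they are disjoint. So $\beta=\tilde\beta$. It follows that $z_\beta\psi=\tilde z_\beta\psi$.

On the block $z_\beta$, choose a frame on $\{1,2\}$ such that $\mathcal B$ is the eigenbasis of $\D_\theta(1,1)$. The two bases unbiased to it are the eigenbases of $\D_\theta(1,\rho)$, $\rho\neq0,1$. Thus $g_{123}\in\A_3\otimes\D_\theta(1,1)$ and $g_{124}\in\A_4\otimes\D_\theta(1,\rho)$ on the block, and Lemma~\ref{L:complete} applies.
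\end{proof}

\begin{lemma}\label{L:whirl}
Every realization of a whirl with $q=2$ is linear.
\end{lemma}

\begin{proof}
The whirl of rank two is $U_{2,4}$. Let the rank be $n\geq3$, with spokes $s_m$, rim $W=\{t_1,\dots,t_n\}$ and triangles $C_m=\{s_m,t_m,s_{m+1}\}$, indexed modulo $n$. Fix $m$ and let $I=W\sm\{t_{m-1},t_m\}$. In $M/I$, the spokes $s\neq s_m$ are parallel, and each set $\{s_m,t_{m-1},t_m,s\}$ forms a $U_{2,4}$.

For $t\in\{t_{m-1},t_m\}$, let $G$ be the matrix of Lemma~\ref{L:pair}(ii) for the projector $\Pi_{I\cup\{s_m,t,s\}}$, the pair $s_m,t$ and the third qubit $s$. This matrix does not depend on $s$. Indeed, let $s'$ be another choice, with coefficients $Q'$, and let $K=I\cup\{s,s'\}$. By Lemma~\ref{L:basic}(iii), $\Pi_K$ commutes with $Q_{ab}$ and $Q'_{ab}$, and $\Pi_KQ_{ab}=\Pi_KQ'_{ab}$. By \eqref{E:trace}, both matrices have the entries $4\,\E_I(\Pi_KQ_{ab}Q_{cd})$. One choice of $s$ makes $\{s_m,t,s\}$ a triangle of $M$, so the entries belong to $\A_\emptyset$.

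By Lemma~\ref{L:line} and \eqref{E:lin}, on each block of the $U_{2,4}$-minor, $G$ is the scalar projector onto the space $\D$ that the circuit induces on $\{s_m,t\}$. So the entries of $G$ commute with $\Pi_{W\cup\{s_m,s\}}$ for all $s$. Hence they commute with the projectors of the fundamental circuits of the base $W$, and with $\Pi_N$. The entries are also polynomials in the coefficients of $\Pi_N$ on $X$. Thus they commute with each other, for all $m$ and $t$. After passing to a block, all these matrices are scalar.

Now each pair $\{s_m,t_m\}$ and $\{s_m,t_{m-1}\}$ carries a single space $\D$. These two spaces give the same frame at $s_m$, up to signs and labels, because they occur in one minor. The spaces on $\{s_m,t_m\}$ and $\{s_{m+1},t_m\}$ determine the three product operators in $g_{C_m}$. Labeling the frames successively gives
\[
   g_{C_m}=\sum\nolimits_{\lambda\neq0}T_{m,\lambda}\otimes\theta_{s_m}(\lambda)\otimes\theta_{t_m}(\lambda)\otimes\theta_{s_{m+1}}(\pi_m\lambda)\,,
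\]
where $T_{m,\lambda}\in\A_\emptyset$ and the permutation $\pi_m$ is the identity for $m<n$. Each summand fixes $\psi$, by \eqref{E:lin}. If $\pi_n$ fixed some $\lambda$, the product of the $n$ summands with this label would be a traceless element of $\A_W$ fixing $\psi$. This is impossible because $W$ is independent. So $\pi_n$ is a 3-cycle, that is, multiplication by a scalar. Linearity follows from \eqref{E:fund} for the base of spokes.
\end{proof}

The induction rests on three known results about 3-connected matroids.
\begin{enumerate}
\item[(K)] Two codes over $\F$ that represent the same 3-connected matroid differ by nonzero scalings of coordinates and, possibly, conjugation of all coordinates \cite{Kahn}.
\item[(O)] Any three elements of a 3-connected nonbinary matroid lie in a $U_{2,4}$-minor, or form the rim or the set of spokes of a rank-3 whirl minor \cite{Ox87}.
\item[(S)] A 3-connected nonbinary matroid other than a whirl has a single-element deletion or contraction that is 3-connected and nonbinary. This is the splitter theorem \cite{Sey}, applied to a largest whirl minor.
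\end{enumerate}

An observation on relabelings is also needed. Let a code represent $M$, and let $M/I\sm J$ be a $U_{2,4}$ on $\{i,j,k,\ell\}$, with $I$ independent. Let $w$ and $w'$ be words supported by the circuits in $I\cup\{i,j,k\}$ and $I\cup\{i,j,\ell\}$. The ratios $\rho=w_i/w_j$ and $\rho'=w'_i/w'_j$ differ, because $I\cup\{k,\ell\}$ is independent.
\begin{enumerate}
\item[($*$)] If permutations $\pi_i,\pi_j$ of $\F\sm0$ preserve the multiples of $(w_i,w_j)$ and the multiples of $(w'_i,w'_j)$, then both are multiplication by one scalar.
\end{enumerate}
Indeed, $\pi_i(\rho x)=\rho\,\pi_j(x)$ and $\pi_i(\rho'x)=\rho'\pi_j(x)$, so $\pi_i$ commutes with multiplication by the generator $\rho'/\rho$.

\begin{lemma}\label{L:ext}
Let $M$ and $M\sm\ell$ be 3-connected and nonbinary. A realization of $M$ with $q=2$ is linear if the induced realization of $M\sm\ell$ is linear.
\end{lemma}

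\begin{proof}
Let $z$ run through the blocks of the induced realization, with frames $\theta^z$. By (K), the frames can be relabeled so that all blocks have one code $\C_0$. For a coset $p=w+\C_0$, let $V_{z,p}=\A_\emptyset\,\theta^z(w)z\psi$. This is well defined by \eqref{E:lin}. Representatives supported in a base show that these spaces are mutually orthogonal. For $I\subseteq N\sm\ell$, the space $\A_I\psi$ is the sum of the $V_{z,p}$ such that $p$ contains a word supported in $I$.

Let $\sigma_a$, $a\neq0$, act on $H_\ell$. The vector $\sigma_a\psi$ lies in $\A_I\psi$ if $I$ spans $\ell$, by Lemma~\ref{L:basic}(iv), and is orthogonal to it otherwise. Suppose it has a nonzero component in $V_{z,p}$. Then $p$ contains a word supported in $I$ exactly when $I$ spans $\ell$. So the code $\C=\{(w,\lambda)\colon w+\C_0=\lambda p\}$ represents $M$.

All such cosets $p$ are proportional. Indeed, (K) relates two of the resulting codes by a map that preserves $\C_0$. By ($*$), applied in $M\sm\ell$, it involves no conjugation. By connectivity, it scales all coordinates of $N\sm\ell$ equally.

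Fix $\C$, and for each circuit $C$ a word $w^C\in\C$ with support $C$. Then
\begin{equation}\label{E:ext}
   g_Cz\in\A_\ell\otimes\D_{\theta^z}\big(w^C|_{N\sm\ell}\big)\,.
\end{equation}
For $\ell\notin C$ this is the assumption. For $\ell\in C$, write $g_C=\sum_{a\neq0}L(\sigma_a)\otimes\sigma_a$ and expand $L(\sigma_a)z$ in the frame $\theta^z$. Applied to $\psi$, the terms are the components of $\sigma_a\psi$ in distinct spaces $V_{z,p}$. So only the multiples of $w^C|_{N\sm\ell}$ occur.

Consider a $U_{2,4}$-minor on $\{i,j,k,\ell\}$, with the two circuits through $i,j$ used in ($*$), and let $C$ be either of them. By Lemma~\ref{L:line}, the minor has blocks $y$, with frames $\vartheta^y$ and words $v^y$ of weight three, such that
\[
   y\,g_C\,z=\sum\nolimits_{\lambda\neq0}T_\lambda z\otimes\vartheta^y(\lambda v^y)\,,\qquad T_\lambda^2=y\,.
\]
If $yz\neq0$, all three terms are nonzero, and their factors on the third element are linearly independent. By \eqref{E:ext}, then $\D_{\vartheta^y}(v^y_i,v^y_j)=\D_{\theta^z}(w^C_i,w^C_j)$. Therefore the sum of all $z$ with a given value of this space equals the sum of all $y$ with that value. This sum commutes with $\Pi_{N\sm\ell}$ and with the projector of a circuit through $\ell$. The product of these two projectors is $\Pi_N$, so the sum is a block for $M$.

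After passing to products of such blocks, the spaces $\D_{\theta^z}(w^C_i,w^C_j)$ do not depend on $z$, for any of these minors and circuits. Join $i$ to $j$ if $\{i,j,\ell\}$ lies in a $U_{2,4}$-minor. This graph on $N\sm\ell$ is connected by (O). In the exceptional case of (O), any fourth element of the whirl is joined to both $i$ and $j$, by (O) applied to that whirl.

By ($*$), any two frames $\theta^z$ now differ only by signs and by multiplication of all labels by one scalar. So \eqref{E:ext} holds with a single frame and without $z$. Since $M$ has no loops and no parallel elements, Lemma~\ref{L:complete} applies to a base inside $N\sm\ell$.
\end{proof}

\begin{theorem}\label{T:qubit}
Every realization with $q=2$ of a 3-connected nonbinary matroid is linear. If a pure one exists, it is unique up to equivalence, and it is equivalent to a code state of a Hermitian selfdual code that represents the matroid.
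\end{theorem}

\begin{proof}
The first claim follows by induction on $|N|$ from (S), Lemmas~\ref{L:whirl} and~\ref{L:ext}, and the invariance of linearity under duality. In a pure realization, \eqref{E:lin} reads $\theta(w)\psi=\pm\psi$. So the operators $\theta(w)$, $w\in\C$, commute, and the linear code $\C$ is Hermitian selforthogonal \cite{CRSS}. Its dimension is $|N|/2$. Local unitaries turn the frame into Pauli matrices up to signs, and $\psi$ into a code state. By (K), a prior relabeling of the frame turns $\C$ into any prescribed code representing $M$. This gives uniqueness.
\end{proof}

\section{Gluing}\label{S:glue}

For $s=1,2$, let $M_s=(N_s,r_s)$ be connected matroids on disjoint sets with at least three elements each, and let $p_s\in N_s$. Their \emph{2-sum} has the rank function
\[
  r(I_1\cup I_2)=r_1(I_1)+r_2(I_2)-\varepsilon_1\varepsilon_2\,,\qquad I_s\subseteq N_s\sm p_s\,,
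\]
where $\varepsilon_s=1$ if $I_s$ spans $p_s$, and $\varepsilon_s=0$ otherwise. Every connected matroid with at least three elements is an iterated 2-sum of 3-connected matroids, each isomorphic to one of its minors \cite{Ox}.

A \emph{gluing} of pure realizations $\psi_1$ and $\psi_2$ of the same dimension is the normalized partial inner product of $\psi_1\otimes\psi_2$ with a maximally entangled vector of $H_{p_1}\otimes H_{p_2}$.

\begin{lemma}\label{L:glue}
The pure realizations of the 2-sum are exactly the gluings of pure realizations of $M_1$ and $M_2$.
\end{lemma}

\begin{proof}
Measure entropies in units of $\log q$. In $\psi_s$, the element $p_s$ is in a product state with one of the sets $I_s$ and $N_s\sm(I_s\cup p_s)$. By uniqueness of purifications, it is maximally entangled with a tensor factor of the support of the other set. This factor lies on the side of $I_s$ if and only if $\varepsilon_s=1$. Gluing makes the two factors maximally entangled and changes nothing else. So the entropy of $I_1\cup I_2$ is
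\[
  \sum\nolimits_s\big(2r_s(I_s)-|I_s|-\varepsilon_s\big)+|\varepsilon_1-\varepsilon_2|=2r(I_1\cup I_2)-|I_1\cup I_2|\,.
\]

Conversely, let $\psi$ be a pure realization of the 2-sum, and $J_s=N_s\sm p_s$. By selfduality, $J_1$ has entropy $r(J_1)+r(J_2)-r(J_1\cup J_2)=1$. By Lemma~\ref{L:basic}(i), $\psi=q^{-1/2}\sum_{a=1}^q\xi_{1,a}\otimes\xi_{2,a}$ with orthonormal vectors $\xi_{s,a}\in H_{J_s}$. So $\psi$ is a gluing of the vectors $\psi_s=q^{-1/2}\sum_a\xi_{s,a}\otimes|a\rangle$. For $I\subseteq J_1$, the entropies of $I$ and $I\cup p_1$ in $\psi_1$ equal those of $I$ and $I\cup J_2$ in $\psi$. Since $r_1(I\cup p_1)=r(I\cup J_2)-r(J_2)+1$, the vector $\psi_1$ realizes $M_1$. The same holds for $\psi_2$.
\end{proof}

\begin{theorem}\label{T:main}
Let $\psi$ be an ideal scheme with matroid $M$ and dimension $q$. Assume that $M$ is binary or that $q=2$. Write $M$ as an iterated 2-sum of 3-connected matroids $M_1,\dots,M_n$.
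\begin{enumerate}
\item[(i)] The dimension is $q=2^d$, and each $M_s$ is represented by a Hermitian selfdual code. Let $\psi_s$ be a code state of this code.
\item[(ii)] Up to equivalence, the ideal schemes with matroid $M$ and dimension $q$ are exactly the states glued from $\psi_1^{\otimes d},\dots,\psi_n^{\otimes d}$ along the 2-sums.
\item[(iii)] If $M$ is 3-connected, all these schemes are equivalent. Otherwise they form a continuum of equivalence classes, and not all of them are equivalent to stabilizer states.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{T:scale} and Lemma~\ref{L:glue}, the schemes in question are the iterated gluings of pure realizations of the $M_s$. In particular, each $M_s$ is selfdual, so it has at least four elements. If $M$ is binary then so is $M_s$. Thus Theorem~\ref{T:bin} or~\ref{T:qubit} applies to each $M_s$. Unitaries on the glued elements are absorbed by the maximally entangled vectors. This proves (i), (ii) and the first part of (iii).

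Let $M$ be a 2-sum of two matroids. Realize both by stabilizer states, using Bell vectors in all their own gluings. Take circuits $C_s\ni p_s$. Each has at least three elements, since a two-element circuit has entropy zero and would be a component. The projector $\Pi_{C_s}$ is the average of $q^2$ product operators $\bigotimes_iU_{i,x}$, where each factor runs through all Pauli operators up to phases.

Glue along the Bell vector twisted by a unitary $U$ on $H_{p_2}$. For the circuit $C=(C_1\sm p_1)\cup(C_2\sm p_2)$,
\[
  \Pi_C=q^{-2}\sum_{x,y}R_{xy}\bigotimes_{i\in C_1\sm p_1}U_{i,x}\otimes\bigotimes_{j\in C_2\sm p_2}U_{j,y}\,.
\]
Up to phases and labels, $R$ is the unitary matrix of conjugation by $U$ in the Pauli basis. Fix $i\in C_1\sm p_1$ and $j\in C_2\sm p_2$. The numbers $|R_{xy}|$ are the Schmidt coefficients of $q^2\Pi_C$ between $\{i,j\}$ and the rest of $C$. So $\sum|R_{xy}|^4$ is invariant under equivalence. It is continuous in $U$, and it equals $q^2$ exactly when $U$ is a Clifford unitary. Hence it takes a continuum of values. For a stabilizer realization these Schmidt coefficients are zero or one, and the value is $q^2$.
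\end{proof}

\begin{corollary}
Let $(N,r)$ be a connected binary selfdual matroid, $|N|\geq3$, and let $t>0$. The polyquantoid $I\mapsto t\,(2r(I)-|I|)$ is the entropy function of a finite-dimensional state if and only if $t$ is an integer multiple of $\log2$.
\end{corollary}

\section{Discussion}\label{S:disc}

Matroids entered ideal secret sharing in \cite{BD}. Ideal quantum schemes were built from selfdual codes in \cite{SR}, and the necessity of selfdual matroids is due to \cite{Mat}. A connected matroid is determined by its circuits through one element \cite{Leh}. So, in the 3-connected case of Theorem~\ref{T:main}, the authorized sets and the dimension determine the scheme.

The closest earlier result is \cite[Theorem 1]{SC}. For the binary affine cube it gives $q=2^d$ and equivalence to some stabilizer state, and that paper proves uniqueness for $q=2$. Theorem~\ref{T:bin} covers every 3-connected binary selfdual matroid, for example that of the extended Golay code, and gives uniqueness in every dimension. In particular, an ideal scheme with the authorized sets of Steane's code is equivalent to a tensor power of that code. Theorem~\ref{T:main}(iii) answers the question of \cite{SC} on which matroids force stabilizer states, for binary matroids and for qubits.

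Lemma~\ref{L:theta} has a counterpart in \cite{SC}, where the equality case of strong subadditivity \cite{HJPW} is used. The idea of obtaining a group of unitaries by comparing different splittings of a circuit appears there for the four-element planes of the cube. The alternative between complete graphs and polygons in Lemma~\ref{L:all} is familiar from decomposition theory \cite{CE}, and Lemma~\ref{L:arcs}(i) is in the spirit of Tutte's theory of bridges. The argument with chordless polygons follows the usual proof that binary matroids are uniquely representable \cite{Ox}.

Rains \cite{Rains} proved that the five-qubit code is unique, which is the pure case of Theorem~\ref{T:qubit} for $U_{3,6}$. Lemma~\ref{L:pair}(i) is an instance of the separability of low-rank states with positive partial transpose \cite{HLVC}. A classical relative of Section~\ref{S:qubit} is the theorem that matroids realized by four-valued random variables are quaternary. It is proved in \cite{KK} by excluded minors, and an independent proof by Beimel, Ben-Efraim, Farr\`as and Moya is reported there.

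The assumption of Theorem~\ref{T:main} cannot simply be dropped. The matroid $U_{2,4}$ has a pure realization with $q=6$ \cite{Rather}, and this state is not equivalent to a stabilizer state \cite{SC}. Nonbinary matroids with $q>2$ are not classified here; this includes the real affine cube, the second matroid of \cite{SC}. Schemes with mixed states are not classified either.

\end{document}
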